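# On necessary conditions in variable end-time problems with unbounded velocities

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a differential inclusion with fixed initial point, free terminal time and measurable time dependence, Ioffe attached a necessary optimality condition to each continuation of the optimal trajectory. His multipliers depend on the continuation, and outside the normal case the velocities and the Lipschitz rank must be bounded near the optimal time. We remove both restrictions. Under his remaining hypotheses (Lipschitz cost, closed target, and a Lipschitz-type condition with summable rank), one multiplier serves all continuations, provided its time component is counted in the nontriviality condition. Examples show that this proviso is needed and that the limiting velocities in the condition cannot be replaced by averages.

**Keywords:** free terminal time, unbounded differential inclusion, transversality condition, coderivative.

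## 1. Introduction

This paper strengthens the main theorem of Ioffe (2005) on problems with free terminal time and data measurable in time. That theorem gives, for each continuation of the optimal trajectory past the optimal time, a multiplier whose time component is restricted by the coderivative of the continuation. In the abnormal case it needs a hypothesis, (A₃), which bounds both the velocities and the Lipschitz rank near the terminal point. Ioffe asks in his Remark 2.2 what remains true without (A₃), and states a less precise condition in terms of subflows. We show that the coderivative condition itself remains true, and that a single multiplier satisfies it for all continuations. The only adjustment, which is unavoidable, concerns the nontriviality condition.

The classical condition for such problems uses essential values of the Hamiltonian (Clarke, Loewen and Vinter, 1988; Clarke and Vinter, 1989; Vinter, 2000). Bettiol and Vinter (2024, Chapter 9) replaced these by the smaller set of super-essential values. Bettiol, Bruneau and Rouot (2026) carried this refinement over to controlled sweeping processes with summable Lipschitz rank. As far as we know, all these results require bounded velocities near the optimal time. Without such a bound the essential value condition can fail (Remark 2.2). With it, our condition implies the super-essential value condition and is strictly stronger (Corollary 2.1 and Remark 2.1). The cited works also treat features that we do not consider, such as a free initial time and state constraints.

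The difficulty without (A₃) is that the velocities of neighbouring trajectories need not be pointwise close to the optimal ones. Time transversality conditions for perturbed problems are therefore of little use in the limit, and we never derive them. Instead we shift the end-point artificially along a curve modelled on the optimal arc. We then remove the shift by shortening the trajectory while keeping the shifted end-point in the target. This is Step 3 of the proof, and it is the new ingredient.

The other tools are known. Following Ioffe (2005), we reduce to fixed-time problems with a parameter on a slightly shorter interval. Step 2 derives an error bound from Ekeland's principle in the usual way (see Ioffe, 2000). Step 4 uses the idea of the multidirectional mean value inequality of Clarke and Ledyaev (1994).

We write $\partial$, $N$ and $D^*$ for the limiting subdifferential, normal cone and coderivative (Rockafellar and Wets, 1998), $B$ for the closed unit ball, and $d(z,S)$ for the distance from $z$ to $S$.

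## 2. The problem and the main result

The problem is

$$(\mathbf P)\qquad\begin{array}{ll}\text{minimize}&\varphi(T,x(T)),\\ \text{s.t.}&\dot x\in F(t,x)\ \text{ a.e. on }[0,T],\\ &x(0)=x_0,\quad (T,x(T))\in S,\end{array}$$

with state in $\mathbb R^n$. A *trajectory* is an absolutely continuous solution of the inclusion. Fix an admissible pair $(\bar T,\bar x)$ with $\bar T>0$, put $\bar z=(\bar T,\bar x(\bar T))$, and set $\bar x(t)=\bar x(\bar T)$ for $t>\bar T$. The pair is a *local solution* if, for some $\delta_0>0$, it is optimal among admissible pairs with

$$|T-\bar T|+\int_0^T\|\dot x-\dot{\bar x}\|\,dt\le\delta_0. \tag{1}$$

We make two assumptions.

**(A₁)** $\varphi$ is Lipschitz near $\bar z$, and $S$ is closed.

**(A₂)** $F$ is closed-valued and Lebesgue × Borel measurable. There are an open set $\mathcal O$ containing the graph of $\bar x$ over $[0,\bar T]$, a summable $r\ge0$ and a number $\beta\ge0$ such that, for almost every $t$,

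$$d(v,F(t,x'))\le(r(t)+\beta\|v\|)\|x-x'\|\quad\text{if }(t,x),(t,x')\in\mathcal O,\ v\in F(t,x).$$

The last condition goes back to Loewen and Rockafellar (1994), and it is the form of (A₂) used in Ioffe's proof. His hypothesis (A₃), which we do not assume, says that near $\bar z$ the sets $F(t,x)$ are uniformly bounded and Lipschitz in $x$ with a constant independent of $t$.

Let $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$. A *multiplier* is a triple $(\lambda,\mu,p)$, with $\lambda\ge0$, $\mu\in\mathbb R$ and $p\in W^{1,1}([0,\bar T];\mathbb R^n)$, such that

(a) $\lambda+|\mu|+\|p\|_\infty>0$;

(b) $(\mu,-p(\bar T))\in\lambda\partial\varphi(\bar z)+N(S,\bar z)$;

(c) $\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\}$ a.e.;

(d) $\langle p(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),p(t))$ a.e.

A *continuation* is a trajectory $y$ on some $[0,T_y]$, $T_y>\bar T$, equal to $\bar x$ on $[0,\bar T]$. For a *relaxed continuation*, the inclusion on $(\bar T,T_y)$ is weakened to $\dot y=\sum_j\nu_jv_j$. Here the sum is finite, the $v_j(t)\in F(t,y(t))$ are summable, and the weights $\nu_j(t)\ge0$ are measurable with sum one. Every continuation is a relaxed continuation.

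**THEOREM 2.1** *Assume (A₁) and (A₂), and let $(\bar T,\bar x)$ be a local solution of* (**P**). *Then there is a multiplier $(\lambda,\mu,p)$ such that*

$$0\in\mu+D^*y(\bar T)(-p(\bar T))\quad\text{for every relaxed continuation }y. \tag{2}$$

*It satisfies $\lambda+\|p\|_\infty>0$ if some relaxed continuation is Lipschitz in a neighbourhood of $\bar T$, or if $N(S,\bar z)$ contains neither $(1,0)$ nor $(-1,0)$.*

Ioffe's theorem asserts under (A₁)–(A₃) that each continuation has its own multiplier satisfying the inclusion in (2), with $\lambda+\|p\|_\infty>0$. (The printed statement of his Theorem 2.1 repeats the subflow condition of his Theorem 2.2. We read it as in his Remark 2.1 and his proof.) Under (A₃) all continuations are Lipschitz near $\bar T$, so that result is contained in Theorem 2.1.

We shall prove a sharper statement. For an absolutely continuous arc $y$ through $\bar z$, put

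$$\gamma_y(t)=(t,y(t)),\qquad\sigma_y(t)=\int_{\bar T}^t\|\dot\gamma_y\|\,dt',\qquad e_y(\sigma_y(t))=\frac{\dot\gamma_y(t)}{\|\dot\gamma_y(t)\|}.$$

Thus $e_y$ is the unit tangent to the graph as a function of arc length. Let $K_+(y)$ be the set of unit vectors $e$ such that

$$\limsup_{h\downarrow0}h^{-1}\operatorname{meas}\{s\in(0,h):\|e_y(s)-e\|<\varepsilon\}>0\quad\text{for all }\varepsilon>0 .$$

Define $K_-$ in the same way, using $e_{\bar x}$ on $(-h,0)$. These sets are compact. A compact part of the sphere that misses one of them is covered by finitely many balls whose preimages have density zero on the relevant side. Hence both sets are nonempty, and

$$\int_{-h}^0d(e_{\bar x}(s),K_-)\,ds=o(h),\qquad\int_0^hd(e_y(s),K_+(y))\,ds=o(h). \tag{3}$$

**THEOREM 2.2** *Under the assumptions of Theorem 2.1 there is a multiplier for which $\xi=(\mu,-p(\bar T))$ satisfies*

$$\min_{e\in K_-}\langle\xi,e\rangle\le0,\qquad\text{and}\qquad\max_{e\in K_-\cup K_+(y)}\langle\xi,e\rangle\ge0\ \text{ for every relaxed continuation }y. \tag{4}$$

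**COROLLARY 2.1** *Suppose in addition that the sets $F(t,x)$ are nonempty and uniformly bounded near $\bar z$. Then this multiplier has $\lambda+\|p\|_\infty>0$ and, with $h(t)=H(t,\bar x(\bar T),p(\bar T))$,*

$$\operatorname*{ess\,liminf}_{t\to\bar T}h(t)\le\mu\le\operatorname*{ess\,limsup}_{t\uparrow\bar T}h(t). \tag{5}$$

*In particular $\mu$ is a super-essential value of $h$ at $\bar T$, that is, $-\mu\in\partial\big(-\int_{\bar T}^{\,\cdot}h\big)(\bar T)$.*

Note that the upper limit in (5) is taken from the left only.

**REMARK 2.1** A common multiplier gives more information even under (A₃). Let $n=1$, $x_0=0$, $S=\mathbb R_+\times\mathbb R$, and

$$F=\{0\}\ \ (t\le1),\qquad F=[1,2]\ \ (t>1),\qquad\varphi(t,x)=\max\{t-1,2(t-1)\}-x .$$

Consider $\bar T=1$, $\bar x\equiv0$. Up to scaling, the multipliers are $\lambda=1$, $p\equiv1$, $\mu\in[1,2]$. For any continuation $y$, every limit $\mu$ of derivatives $\dot y(t_k)$, $t_k\downarrow1$, satisfies the inclusion in (2). So the pair passes all of Ioffe's tests. It also passes the super-essential value test, with $\mu=2$.

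However, the continuation $y(t)=v(t-1)^+$ requires $\mu\in\{0,v\}$. No multiplier serves both $v=1$ and $v=2$, so Theorem 2.1 detects that the pair is not optimal.

**REMARK 2.2** Let $n=1$, $x_0=-1$, $F=\{\frac13|t-1|^{-2/3}\}$ and $\bar T=1$. The only trajectory has graph $t=1+x^3$, and (2) says that $p(1)=0$.

If $S=\{1\}\times\mathbb R$ and $\varphi=x$, then (b) and (c) force $\lambda=0$ and $p\equiv0$. Thus $|\mu|$ cannot be omitted from (a).

If $S=\mathbb R_+\times\mathbb R$ and $\varphi=t-x^3$, then every terminal time is optimal. The multipliers at $\bar T=1$ have $\mu=\lambda>0$ and $p\equiv0$, so the Hamiltonian vanishes along them. Thus the essential value condition can fail for unbounded velocities.

**REMARK 2.3** When $\bar x$ has a continuation $y$ differentiable at $\bar T$, one might expect a multiplier with $\mu=\langle p(\bar T),\dot y(\bar T)\rangle$. This would amount to replacing the directions in (4) by their average. It is false under (A₁) and (A₂), even for bounded $F$.

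Take the state $(w,u)\in\mathbb C\times\mathbb R$, starting at zero. Let $F=\{0\}\times[-1,1]$ for $t\le1$, and for almost every $t>1$ let

$$F=\{(e^{i\phi(t,u)},0)\},\qquad\phi(t,u)=((t-2)^2+u^4)^{-1/8}.$$

Then $|\phi_u|\le|t-2|^{-3/4}$, so (A₂) holds. Also $|\phi_t|,|\phi_u|\le u^{-5/2}$ for $0<u\le1$. For $u>0$ put

$$Y(t,w,u)=e^{-i\phi(t,u)}\Big(w-\int_1^te^{i\phi(t',u)}dt'\Big).$$

Let $S$ be the complement of the open set $\{u>0,\ |\operatorname{Re}Y|+|\operatorname{Im}Y|<u^3\}$, and let $\varphi=-u$. A trajectory ending at $T>1$ with $u(T)>0$ has $Y=0$ there and is not admissible. Hence the trajectory with $u\equiv0$ and $\bar T=2$ is a local solution. Its continuation has derivative zero at $\bar T$, since integration by parts gives $\int_0^h\exp(it^{-1/4})\,dt=O(h^{5/4})$.

Every point lies within $2(u^+)^3$ of $S$, so regular normals to $S$ vanish where $u\le0$. At a boundary point with $u>0$, choose signs so that $\psi=u^3\pm\operatorname{Re}Y\pm\operatorname{Im}Y$ vanishes there. Locally $\{\psi\le0\}\subset S$. At such points near $\bar z$ we have $|Y|\le u^3$, so $|\psi_t|=1+O(u^{1/2})$ and $\nabla\psi$ is bounded. Regular normals there are therefore multiples of $\nabla\psi$, and every nonzero element of $N(S,\bar z)$ has a nonzero time component.

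If $\mu=0$, then (b) gives $p(2)=(0,\lambda)$. By (c), $p$ is constant, and (d) on $[0,1]$ gives $\lambda=0$. So no multiplier has $\mu=0$.

## 3. Auxiliary problems on a fixed interval

Decrease $\delta_0$ so that $\delta_0<\bar T$ and $\mathcal O$ contains all $(t,x)$ with $0\le t\le\bar T+\delta_0$ and $\|x-\bar x(t)\|\le2\delta_0$. We begin with a short-interval form of the existence theorem of Filippov (1967) and Ioffe (2006).

**PROPOSITION 3.1** *Let $w$ be absolutely continuous on $[a,b]\subset[0,\bar T+\delta_0]$, with $\|w(t)-\bar x(t)\|\le\delta_0$. Put $D(t)=\int_a^td(\dot w,F(t',w))\,dt'$, and suppose that*

$$\int_a^b(r+\beta\|\dot w\|)\,dt\le\tfrac14,\qquad8\beta D(b)\le1,\qquad2D(b)\le\delta_0.$$

*Then there is a trajectory $x$ on $[a,b]$ with $x(a)=w(a)$ and $\int_a^t\|\dot x-\dot w\|\le2D(t)$ for all $t$.*

*Proof.* Put $w_0=w$. Let $w_{j+1}(a)=w(a)$, and let $\dot w_{j+1}(t)$ be a measurably chosen point of $F(t,w_j(t))$ nearest to $\dot w_j(t)$. Put $D_j(t)=\int_a^t\|\dot w_{j+1}-\dot w_j\|$, so that $D_0=D$. If $D_i\le2^{-i}D$ for $i\le j$, then the graph of $w_{j+1}$ lies in $\mathcal O$, and (A₂) gives

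$$D_{j+1}(t)\le D_j(t)\int_a^b(r+\beta\|\dot w_{j+1}\|)\le\big(\tfrac14+2\beta D(b)\big)D_j(t)\le\tfrac12D_j(t).$$

So $w_j$ converges in $W^{1,1}$, and the limit has the stated properties. ∎

Next we combine several relaxed continuations $y_1,\dots,y_m$, with $\dot y_i=\sum_j\nu_{ij}v_{ij}$. Write $\gamma_i=\gamma_{y_i}$, and for $T>\bar T$ put

$$\rho=1+r+(1+\beta)\sum_{i,j}\|v_{ij}\|,\qquad\kappa(T)=\int_{\bar T}^T\rho\,dt,\qquad L_i(T)=\sigma_{y_i}(T).$$

Then $0<L_i(T)\le\kappa(T)$, and $\kappa(T)\to0$ as $T\downarrow\bar T$.

**PROPOSITION 3.2** *Let $T-\bar T>0$ and $\Delta=\|a-\bar x(\bar T)\|$ be sufficiently small. Let $\alpha_i\ge0$, $\sum\alpha_i=1$, and put $L=\sum\alpha_iL_i(T)$ and $\varepsilon=2\kappa(T)(\Delta+3L)$. Then there is a trajectory $x$ on $[\bar T,T]$ with $x(\bar T)=a$ and*

$$\Big\|(T,x(T))-(\bar T,a)-\sum_i\alpha_i(\gamma_i(T)-\bar z)\Big\|\le\varepsilon,\qquad\int_{\bar T}^T\|\dot x\|\le\kappa(T)+\varepsilon .$$

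*Proof.* Divide $[\bar T,T]$ into finitely many intervals $I$ with $\int_I\rho\le L$. By Lyapunov's convexity theorem, in the form of Dvoretzky, Wald and Wolfowitz (1951), each $I$ has a measurable partition into sets $A_{ij}$ with

$$\int_{A_{ij}}(\rho,v_{ij})\,dt=\int_I\alpha_i\nu_{ij}\,(\rho,v_{ij})\,dt .$$

Let $w(\bar T)=a$ and $\dot w=v_{ij}$ on $A_{ij}$. At the division points, $w-a=\sum\alpha_i(y_i-\bar x(\bar T))$. Since $\|\dot w\|\le\rho$, we have $\|w-a\|\le2L$ throughout. On $A_{ij}$,

$$d(\dot w,F(t,w))\le\rho\,\|w-y_i\|\le\rho\,(\Delta+2L+L_i(T)).$$

Integration gives $D(T)\le\kappa(T)(\Delta+3L)$. Now apply Proposition 3.1. ∎

We use the following necessary condition for fixed-time problems (Vinter, 2000, Section 7.4; see also Ioffe, 1997, and Vinter and Zheng, 1997).

> Let $z_*$ be a $W^{1,1}$-local minimizer of a locally Lipschitz function $l(z(0),z(\tau))$ subject to $\dot z\in G(t,z)$ and $(z(0),z(\tau))\in C$. Suppose that $C$ is closed, and that $G$ is Lebesgue × Borel measurable with closed values. Suppose also that there are $\varepsilon>0$, a summable $r'$ and $\beta'\ge0$ such that, for almost every $t$, all $M\ge0$ and all $z,z'\in z_*(t)+\varepsilon B$,
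> $$G(t,z)\cap(\dot z_*(t)+MB)\subset G(t,z')+(r'(t)+\beta'M)\|z-z'\|B.$$
> Then there are $\lambda\ge0$ and $q\in W^{1,1}$, not both zero, satisfying (c) and (d) for $G$ along $z_*$, with $(q(0),-q(\tau))\in\lambda\partial l+N(C,\cdot)$ at the end-points of $z_*$.

Let $\mathcal P$ be the set of arcs $p\in W^{1,1}$ satisfying (c) and (d).

**PROPOSITION 3.3** *The cone $\{p(\bar T):p\in\mathcal P\}$ is closed, and $p\in\mathcal P$ vanishes identically if $p(\bar T)=0$.*

*Further, let $\Omega\subset\mathbb R^d$ be closed, and let $h_k$ be functions on $\mathbb R^n\times\mathbb R^d$ with a common Lipschitz constant. Let $\tau_k\le\bar T$, and let $(x_k,\omega_k)$ be a local minimizer in $W^{1,1}\times\mathbb R^d$ of*

$$h_k(x(\tau_k),\omega)+\varepsilon_k\Big(\int_0^{\tau_k}\|\dot x-\dot x_k\|\,dt+\|\omega-\omega_k\|\Big)$$

*over $\omega\in\Omega$ and trajectories $x$ on $[0,\tau_k]$ starting at $x_0$. Suppose that $\tau_k\to\bar T$, $\varepsilon_k\to0$ and $\int_0^{\tau_k}\|\dot x_k-\dot{\bar x}\|\to0$. Then, along a subsequence, there are $(q_k,\zeta_k)\in\partial h_k(x_k(\tau_k),\omega_k)$ and $p\in\mathcal P$ with*

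$$-\zeta_k\in N(\Omega,\omega_k)+\varepsilon_kB,\qquad q_k\to-p(\bar T).$$

*Proof.* Treat $\omega$ and the integral as additional state variables. The new right-hand side is $\{(v,0,\|v-\dot x_k(t)\|):v\in F(t,x)\}$. We leave $\omega(0)$ free and require $\omega(\tau_k)\in\Omega$. For large $k$ the quoted theorem applies, with $r'=2(r+\beta\|\dot x_k\|)$ and $\beta'=2\beta$. The two additional components of the adjoint arc are constant, and by transversality they equal $0$ and $-\lambda\varepsilon_k$.

Consider a proximal normal to the new graph, with components $w,q,\varrho$ corresponding to $x$, $v$ and the last velocity. Up to a quadratic term, its base point maximizes $\langle w,x\rangle+\langle q,v\rangle+\varrho\|v-\dot x_k(t)\|$ on $\operatorname{Graph}F(t,\cdot)$. Hence $(w,q)$ lies in the normal cone to this graph plus $\{0\}\times|\varrho|B$. The same then holds for limiting normals. Put

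$$W_k(t)=\{w:(w,p_k(t))\in N(\operatorname{Graph}F(t,\cdot),(x_k(t),\dot x_k(t)))+\{0\}\times\lambda\varepsilon_kB\},$$

where $p_k$ is the $x$-component of the adjoint arc. Almost everywhere we obtain

$$\dot p_k(t)\in\operatorname{conv}W_k(t),\qquad\langle p_k(t),v-\dot x_k(t)\rangle\le\lambda\varepsilon_k\|v-\dot x_k(t)\|\ \text{ for all }v\in F(t,x_k(t)). \tag{6}$$

The transversality condition gives

$$(-p_k(\tau_k),0)\in\lambda\partial h_k(x_k(\tau_k),\omega_k)+\{0\}\times(N(\Omega,\omega_k)+\lambda\varepsilon_kB). \tag{7}$$

By (A₂), a normal $(w,q)$ to $\operatorname{Graph}F(t,\cdot)$ at $(x,v)$ satisfies $\|w\|\le(r+\beta\|v\|)\|q\|$. So the elements of $W_k(t)$, and hence $\dot p_k(t)$, have norm at most $(r+\beta\|\dot x_k\|)(\|p_k\|+\lambda\varepsilon_k)$. If $\lambda=0$, then (7) and Gronwall's lemma make the whole adjoint arc vanish. We may therefore take $\lambda=1$. Then (7) supplies $q_k=-p_k(\tau_k)$ and $\zeta_k$, and the $q_k$ are bounded.

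Extend $p_k$ to $[0,\bar T]$ by a constant. Along a subsequence, $\dot x_k\to\dot{\bar x}$ almost everywhere with a summable majorant. By Gronwall's lemma and the Dunford–Pettis theorem, we may assume that $p_k\to p$ uniformly and $\dot p_k\to\dot p$ weakly in $L^1$.

For almost every $t$, the sets $W_k(t)$ are uniformly bounded and their outer limit lies in the compact set whose convex hull appears in (c). Mazur's lemma now gives (c). By (A₂), each $v\in F(t,\bar x(t))$ is a limit of points of $F(t,x_k(t))$, so (6) gives (d).

The same estimates and limit argument, with $x_k=\bar x$ and $\varepsilon_k=0$, prove the first assertion. ∎

## 4. Proof of the main theorem

We use the principle of Ekeland (1974) in the following form. Let $f$ be continuous and bounded below on a complete metric space. For any $v_0$ and $\varepsilon>0$ there is a point $v$ which minimizes $f+\varepsilon\operatorname{dist}(\cdot,v)$ and satisfies $f(v)+\varepsilon\operatorname{dist}(v,v_0)\le f(v_0)$.

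We also use the chain rule $\partial(f\circ G)(a)\subset\bigcup_{\xi\in\partial f(G(a))}\partial\langle\xi,G\rangle(a)$ for Lipschitz $f$ and $G$ (Rockafellar and Wets, 1998, Theorem 10.49).

**Step 1: Shifted end-points.** If some multiplier has $\min_{K_-}\langle\xi,\cdot\rangle\le0\le\max_{K_-}\langle\xi,\cdot\rangle$, then (4) holds. So in Steps 1–4 we assume that

$$0\notin\big[\min_{e\in K_-}\langle\xi,e\rangle,\ \max_{e\in K_-}\langle\xi,e\rangle\big]\quad\text{for every multiplier}. \tag{8}$$

After normalizing $\varphi$, changing it away from $\bar z$ and decreasing $\delta_0$, we may suppose that $\varphi$ is 1-Lipschitz on $\mathbb R^{1+n}$ and $\varphi(\bar z)=0$. For $\eta\ge0$ put

$$\ell_\eta(z)=\max\{\varphi(z)+\eta,\ d(z,S)\}.$$

This function is nonnegative and 1-Lipschitz. Its subgradients at $z$ lie in the sets $\lambda\partial\varphi(z)+(1-\lambda)\partial d(\cdot,S)(z)$, $\lambda\in[0,1]$, where $\lambda=1$ if $d(z,S)<\ell_\eta(z)$. Subgradients of $d(\cdot,S)$ are normal to $S$ at points of $S$, and have norm one elsewhere. This yields the following fact.

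(∗) If $\xi_k\in\partial\ell_{\eta_k}(z_k)$, $z_k\to\bar z$ and $\xi_k\to\xi$, then $\xi\in\lambda\partial\varphi(\bar z)+N(S,\bar z)$ for some $\lambda\ge0$. If all $\ell_{\eta_k}(z_k)>0$, then $\lambda$ can be chosen so that $\lambda+\|\xi\|>0$.

For a trajectory $x$ on $[0,T]$ starting at $x_0$, let $u_x=\dot x-\dot{\bar x}$ on $[0,T]$ and $u_x=0$ afterwards. We work with triples $(T,x,s)$, where $(T,x)$ satisfies (1) and $s\in\mathbb R$. They form a complete metric space with the distance

$$|T-T'|+\|u_x-u_{x'}\|_1+|s-s'|. \tag{9}$$

Let $R(T,x,s)$ be the distance to $(\bar T,\bar x,0)$.

Put $\sigma(T)=\sigma_{\bar x}(\min\{T,\bar T\})$. Then $\sigma(T)\le0$ and $(\bar T-T)^+\le|\sigma(T)|$. For $\sigma(0)<s<0$, let $\hat e(s)$ be a measurably chosen point of $K_-$ nearest to $e_{\bar x}(s)$. For all other $s$, let $\hat e(s)=0$. Define

$$g(s)=\int_0^s\hat e\,ds',\qquad E(T,x,s)=(T,x(T))+g(s)-g(\sigma(T)).$$

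The map $E$ is continuous, and *it equals the true end-point when $s=\sigma(T)$*.

The function

$$\theta(T)=(T-\bar T)^+-\int_{\sigma(T)}^0\|e_{\bar x}-\hat e\|\,ds$$

is continuous and nondecreasing. By (3), $\theta(T)=o(|\sigma(T)|)$ as $T\uparrow\bar T$. If $x$ is restricted to $[0,T']$ with $T'<T$, then

$$\|E(T,x,s)-E(T',x,s)\|\le\theta(T)-\theta(T')+\int_{T'}^T\|u_x\|\,dt. \tag{10}$$

Indeed, for $T\le\bar T$ the difference equals $\int_{\sigma(T')}^{\sigma(T)}(e_{\bar x}-\hat e)\,ds+(0,\int_{T'}^Tu_x)$. For $T'\ge\bar T$ it equals $(T-T',\int_{T'}^Tu_x)$. The remaining case follows by addition.

**Step 2: An error bound at fixed terminal time.** Call $(c,\tau,\delta)$ *suitable* if $0<c\le1$, $0<\tau<\bar T$, $0<\delta<\min\{\delta_0,\bar T-\tau\}$, and

$$4|\theta(T)|\le c\,|\sigma(T)|\quad\text{for }\tau\le T\le\bar T. \tag{11}$$

For such constants put

$$\|u\|_*=c\int_0^\tau\|u\|\,dt+2\int_\tau^\infty\|u\|\,dt .$$

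We claim that some suitable $(c,\tau,\delta)$ has the following property.

(EB) *If $\eta>0$, $s<0$ and $\ell_\eta(E(T,x,s))<c\min\{|s|,\ \delta-R(T,x,s)\}$, then there is a triple $(T,x',s')$ with*

$$\ell_\eta(E(T,x',s'))=0,\qquad c|s'-s|+\|u_{x'}-u_x\|_*\le\ell_\eta(E(T,x,s)).$$

Suppose not. Choose suitable $(c_k,\tau_k,\delta_k)$ with $c_k\to0$ and $\tau_k\to\bar T$. For each $k$, take $\eta_k$ and a triple, with terminal time $T_k$, for which (EB) fails.

Apply Ekeland's principle to $\ell_{\eta_k}(E(T_k,\cdot,\cdot))$ on the set $\{R\le\delta_k,\ s\le0\}$. Start from the failing triple, and use $\varepsilon=1$ and the metric $c_k|s-s'|+\|u_x-u_{x'}\|_*$. The resulting point $(x_k,s_k)$ satisfies the distance estimate of (EB). Hence $s_k<0$ and $R(T_k,x_k,s_k)<\delta_k$. Since (EB) fails, $z_k=E(T_k,x_k,s_k)$ satisfies $\ell_{\eta_k}(z_k)>0$. Moreover $z_k\to\bar z$, $T_k>\tau_k$, and

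$$\kappa_k:=\int_{\tau_k}^{T_k}(r+\beta\|\dot x_k\|)\,dt\to0 .$$

Let $x$ be a trajectory on $[0,\tau_k]$ from $x_0$ for which $I=\int_0^{\tau_k}\|\dot x-\dot x_k\|$ is small. For large $k$, Proposition 3.1 applies to $w=x_k+x(\tau_k)-x_k(\tau_k)$ on $[\tau_k,T_k]$. It extends $x$ to $[0,T_k]$ with $\int_{\tau_k}^{T_k}\|\dot x-\dot x_k\|\le2\kappa_kI$. Put

$$h_k(a,s)=\ell_{\eta_k}\big(z_k+(0,a-x_k(\tau_k))+g(s)-g(s_k)\big).$$

Then

$$\ell_{\eta_k}(E(T_k,x,s))\le h_k(x(\tau_k),s)+2\kappa_kI,\qquad\|u_x-u_{x_k}\|_*\le(c_k+4\kappa_k)I .$$

So $(x_k,s_k)$ satisfies the hypotheses of Proposition 3.3, with $\Omega=\mathbb R$ and $\varepsilon_k=c_k+6\kappa_k$.

That proposition and the chain rule give $\xi_k\in\partial\ell_{\eta_k}(z_k)$ and $\zeta_k\in\partial\langle\xi_k,g\rangle(s_k)$. Along a subsequence, $\zeta_k\to0$ and $\xi_k\to\xi=(\mu,-p(\bar T))$ with $p\in\mathcal P$. By (∗), $\xi$ comes from a multiplier. Since $s_k<0$, we have $\dot g\in K_-$ almost everywhere near $s_k$, and therefore

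$$\min_{e\in K_-}\langle\xi_k,e\rangle\le\zeta_k\le\max_{e\in K_-}\langle\xi_k,e\rangle .$$

In the limit this contradicts (8). The claim is proved, and we fix $c,\tau,\delta$ for which (EB) holds.

**Step 3: Removing the shift.** Put $\delta'=c\delta/24$. We show that

$$\ell_0\big((T,x(T))+g(s)\big)+cs\ge0\quad\text{whenever }T\ge\bar T\text{ and }R(T,x,s)\le\delta'. \tag{12}$$

Suppose that a triple violates (12). Then $s<0$, and $\ell_\eta(E(T,x,s))<c|s|$ for some $\eta>0$. Fix this $\eta$ and define

$$\Psi(T,x,s)=c|s|+\|u_x\|_*+2\theta(T),$$

$$\mathcal Z=\{(T,x,s):\ T\ge\tau,\ \ s\le\sigma(T),\ \ \ell_\eta(E(T,x,s))=0,\ \ \Psi(T,x,s)\le3\delta'\}.$$

The set $\mathcal Z$ is closed. It is also nonempty. Indeed, the violating triple has $\Psi\le2\delta'$, and (EB) applies to it. The correction keeps $s$ negative and increases $\Psi$ by less than $\delta'$.

On $\mathcal Z$ we have $(\bar T-T)^+\le|\sigma(T)|\le|s|$. By (11),

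$$\Psi\ge\tfrac c2|s|+c\|u_x\|_1+2(T-\bar T)^+,\qquad\text{so}\qquad R\le4\Psi/c\le\delta/2 .$$

In particular $T>\tau$ on $\mathcal Z$.

Apply Ekeland's principle to $\Psi+T$ on $\mathcal Z$, with the metric (9) and $\varepsilon=c/3$. Denote the resulting point by $(T,x,s)$. We claim that $s=\sigma(T)$.

Suppose that $s<\sigma(T)$. Restrict $x$ to $[0,T']$, where $\tau<T'<T$, and let $\Delta$ be the right-hand side of (10). Then

$$\Psi(T',x,s)=\Psi(T,x,s)-2\Delta,\qquad\ell_\eta(E(T',x,s))\le\Delta,$$

and $\Delta\to0$ as $T'\uparrow T$. For $T'$ close to $T$, (EB) therefore yields a triple $(T',x',s')$ with

$$\ell_\eta(E(T',x',s'))=0,\qquad s'<\sigma(T'),\qquad\Psi(T',x',s')\le\Psi(T,x,s)-\Delta .$$

This triple belongs to $\mathcal Z$. Its distance from $(T,x,s)$ is at most

$$T-T'+\Delta+\Delta/c\le\tfrac2c(T-T'+\Delta),$$

while $\Psi+T$ has decreased by at least $T-T'+\Delta>0$. This contradicts the choice of $(T,x,s)$.

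Hence $s=\sigma(T)$ and $E(T,x,s)=(T,x(T))$. Thus $(T,x)$ is admissible, satisfies (1), and has cost at most $-\eta$. This contradicts local optimality and proves (12).

**Step 4: A common multiplier.** Let $y_1,\dots,y_m$ be relaxed continuations, with $m=0$ allowed. We construct a multiplier with

$$\min_{e\in K_-}\langle\xi,e\rangle\le0,\qquad\max_{e\in K_+(y_i)}\langle\xi,e\rangle\ge0\quad(i=1,\dots,m). \tag{13}$$

Take $T_k\downarrow\bar T$. In the notation of Proposition 3.2, put

$$\varepsilon_k=\sqrt{\kappa(T_k)},\qquad L_{ik}=L_i(T_k),\qquad e_{ik}=\frac{\gamma_i(T_k)-\bar z}{L_{ik}} .$$

The vector $e_{ik}$ is the mean of $e_{y_i}$ over $(0,L_{ik})$. So $\|e_{ik}\|\le1$ and, by (3), $d(e_{ik},\operatorname{conv}K_+(y_i))\to0$.

Consider the function

$$J_k(x,s,\omega)=\ell_0\Big((\bar T,x(\bar T))+g(s)+\sum_i\omega_ie_{ik}\Big)+cs$$

on the complete space defined by

$$R(\bar T,x,s)\le\delta',\qquad\omega\in\mathbb R^m_+,\qquad\sum_i\omega_i/L_{ik}\le1 .$$

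We use the metric (9) plus $\sum|\omega_i-\omega_i'|$. We have $J_k(\bar x,0,0)=0$, and (12) gives $J_k\ge-\sum\omega_i\ge-\varepsilon_k^2$. Ekeland's principle, started at $(\bar x,0,0)$ with $\varepsilon=\varepsilon_k$, gives a point $(x_k,s_k,\omega_k)$ with

$$J_k(x_k,s_k,\omega_k)\le-\varepsilon_kR_k,\qquad R_k:=\|u_{x_k}\|_1+|s_k|+\sum_i\omega_{ik}\le\varepsilon_k . \tag{14}$$

For large $k$ we have $\sum_i\omega_{ik}/L_{ik}<1$. Otherwise $R_k>0$, and Proposition 3.2 applies with $a=x_k(\bar T)$ and $\alpha_i=\omega_{ik}/L_{ik}$. It extends $x_k$ to $[0,T_k]$ so that $R(T_k,x_k,s_k)\le\delta'$ and

$$\Big\|(T_k,x_k(T_k))-(\bar T,x_k(\bar T))-\sum_i\omega_{ik}e_{ik}\Big\|\le6\varepsilon_k^2R_k .$$

Then (12) gives $J_k(x_k,s_k,\omega_k)\ge-6\varepsilon_k^2R_k$, which contradicts (14) once $6\varepsilon_k<1$.

Of the three constraints defining the space, only $\omega\ge0$ can therefore be active. Apply Proposition 3.3 with $\tau_k=\bar T$, parameter $(s,\omega)\in\mathbb R\times\mathbb R^m_+$, and $\sqrt{m+1}\,\varepsilon_k$ in place of $\varepsilon_k$. With the chain rule, it gives $z_k\to\bar z$, $\xi_k\in\partial\ell_0(z_k)$ and $\zeta_k\in\partial\langle\xi_k,g\rangle(s_k)$ such that, along a subsequence,

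$$\zeta_k\to-c,\qquad\liminf_k\langle\xi_k,e_{ik}\rangle\ge0,\qquad\xi_k\to\xi=(\mu,-p(\bar T)),\quad p\in\mathcal P .$$

Since $\dot g\in K_-\cup\{0\}$ almost everywhere, $\zeta_k\ge\min\{0,\min_{K_-}\langle\xi_k,\cdot\rangle\}$. Hence $\min_{K_-}\langle\xi,\cdot\rangle\le-c$. In particular $\xi\ne0$, so by (∗) it comes from a multiplier. The other inequalities in (13) follow from $d(e_{ik},\operatorname{conv}K_+(y_i))\to0$.

By Proposition 3.3, the pairs $(\lambda,\xi)$ that come from multipliers and satisfy $\lambda+\|\xi\|=1$ form a compact set. Each inequality in (13) defines a closed subset of it. We have shown that these subsets, taken over all relaxed continuations, have the finite intersection property. Any common point satisfies (4). This proves Theorem 2.2.

**Step 5: Coderivatives and Hamiltonians.** The inclusion in (2) means that $-\xi\in N(\operatorname{Graph}y,\bar z)$. Let $\varepsilon>0$. By (4), there are differentiability points $t_1\in(\bar T-\varepsilon,\bar T)$ and $t_2\in(t_1,\bar T+\varepsilon)$ of $y$ whose unit tangents $e_1,e_2$ satisfy

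$$\langle\xi,e_1\rangle<\varepsilon,\qquad\langle\xi,e_2\rangle>-\varepsilon .$$

The regular normal cone to the graph at $\gamma_y(t_j)$ is $e_j^\perp$. If $\langle\xi,e_1\rangle\ge0$ or $\langle\xi,e_2\rangle\le0$, then $-\xi$ is within $\varepsilon$ of one of these cones. Otherwise $\langle\xi,\gamma_y\rangle$ attains its minimum over $[t_1,t_2]$ at an interior point, where $-\xi$ is a regular normal. Letting $\varepsilon\to0$ proves (2).

Suppose now that $\lambda=0$ and $p\equiv0$. Then $\mu\ne0$, $(\mu,0)\in N(S,\bar z)$, and $-\mu\in D^*y(\bar T)(0)$ for every relaxed continuation $y$. The last set is $\{0\}$ when $y$ is Lipschitz near $\bar T$. This completes the proof of Theorem 2.1.

For Corollary 2.1, let $M$ bound $F$ near $\bar z$. For $t>\bar T$ choose a measurable $v(t)\in F(t,\bar x(\bar T))$ with $\langle p(\bar T),v(t)\rangle=h(t)$. Apply Proposition 3.1 to $w=\bar x(\bar T)+\int_{\bar T}^{\,\cdot}v$. It gives a continuation $y$, Lipschitz near $\bar T$, with $\int_{\bar T}^t\|\dot y-v\|=o(t-\bar T)$. In particular $\lambda+\|p\|_\infty>0$. For almost every $t<\bar T$ near $\bar T$, (d) and (A₂) give

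$$|\langle p(\bar T),\dot{\bar x}(t)\rangle-h(t)|\le2M\|p(t)-p(\bar T)\|+M\|p(\bar T)\|(r(t)+\beta M)|t-\bar T| .$$

Thus the means of $|\langle p(\bar T),\dot y\rangle-h|$ tend to zero on both sides of $\bar T$.

Arc length and time are comparable along $y$ near $\bar T$. So each element of $K_-$ or $K_+(y)$ is a positive multiple of some $(1,v_0)$, where $\dot y$ is arbitrarily close to $v_0$ on sets of positive upper density on the corresponding side. Consequently $\langle p(\bar T),v_0\rangle$ lies between the essential lower and upper limits of $h$ from that side. Now (4) gives (5).

Finally, put $\psi(t)=\mu t-\int_{\bar T}^th$. By (5), for every $\varepsilon>0$ there are $t_1<t_2$ within $\varepsilon$ of $\bar T$ with $\psi'(t_1)<\varepsilon$ and $\psi'(t_2)>-\varepsilon$. Either one of these derivatives has modulus less than $\varepsilon$, or $\psi$ has a local minimum between $t_1$ and $t_2$. Hence $0\in\partial\psi(\bar T)$. ∎
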